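# Optimal transport and sharp persistence certificates for a heterogeneous SIS reaction–diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which changes of the infected density can occur in a susceptible–infected–susceptible (SIS) reaction–diffusion model while the reproduction number stays at or below one. The rates may vary in space and time. At low prevalence and up to closure, a profile $f$ can become $g$ in time $\tau$ exactly when the mass $g^2$ can be supplied from $f^2$, with the fraction $\exp(-r^2/(2d_I\tau))$ surviving a journey of length $r$. Here $d_I$ is the infected diffusivity. This gives the optimal lower bound on the threshold eigenvalue from two prevalence profiles, valid at every infection size. We also find the supremum of any nonnegative weighted count over subcritical outbreaks. It is given by the Gaussian Hellinger–Kantorovich distance and yields a Davies–Gaffney inequality that is sharp for every pair of nonnegative functions. For time-independent rates, the transport bound recovers the principal eigenvalue up to a saturation term and an error $O(\tau^2)$, and we compute the leading coefficient of this error.

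**Key words.** SIS epidemic model, epidemic threshold, principal eigenvalue, optimal transport, Hellinger–Kantorovich distance, Davies–Gaffney inequality

**MSC codes.** 35K57, 35P15, 49Q22, 92D30, 93B03

## 1. Introduction

Two maps of an outbreak show how much the infection has grown and where it has moved. Growth is the usual evidence that the outbreak is above threshold. Movement is evidence too, because diffusion cannot relocate a profile without dissipating it. We ask exactly which pairs of maps, and which regional counts, can be produced while the reproduction number never exceeds one.

In the SIS model of Allen, Bolker, Lou, and Nevai [1], the infected density satisfies
$$
\partial_tI=d_I\Delta I+(q-\delta)I,\qquad q=\beta-\gamma,\qquad \delta=\frac{\beta I}{S+I}\ge0. \tag{1.1}
$$
The sign of $\mathcal R_0-1$ is that of the principal Neumann eigenvalue $\lambda_*$ of $d_I\Delta+q$. In a Bayesian study of this model, Duong [8, Theorem 5.8] proved that
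$$
\Lambda(s,t):=\frac1{t-s}\log\frac{\|I(t)\|_{L^2}}{\|I(s)\|_{L^2}}\le\lambda_*. \tag{1.2}
$$
Growth of the $L^2$ norm therefore certifies persistence. The accompanying upper bound has error terms of order $1/(t-s)$. For weighted counts, the estimates in both directions involve the spectral gap and the principal eigenfunction [8, Proposition A.1].

We replace the ratio of norms in (1.2) by the value of a transport problem for $I^2$. The resulting inequality has an exact converse. Its form for weighted counts is the identity
$$
\sup_q\,\langle U_q(\tau,0)f,w\rangle=\tfrac12\Bigl(\|f\|_{L^2}^2+\|w\|_{L^2}^2-\mathsf{GHK}_\tau^2(f^2,w^2)\Bigr),\qquad f,w\ge0. \tag{1.3}
$$
Here $U_q$ is the propagator of $d_I\Delta+q(x,t)$, and $q$ ranges over potentials whose principal eigenvalue is nonpositive at each time. The distance $\mathsf{GHK}$ was introduced by Liero, Mielke, and Savaré [15, Section 7.8] in their theory of transport between measures of unequal mass.

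Our upper estimates on solutions use the exponential weights of Gaffney [9], Aronson [2], and Davies [6], in the form of Grigor'yan's integral maximum principle [10]. The resulting Davies–Gaffney inequality bounds $\langle Uf,w\rangle$ through the distance between the supports of $f$ and $w$. It has been developed for self-adjoint and Schrödinger semigroups [5, 11], for graphs [3], and for nonautonomous equations [14]. To our knowledge, neither the converse of the integral maximum principle nor the value (1.3) was known.

The converse is a bilinear control problem. Without a spectral constraint, heat equations can be steered approximately between nonnegative states [7, 12], and we identify what the constraint excludes. Transport with proportional loss goes back to Samuelson's iceberg costs [17]. Kováčová, Menz, and Patel [13] give a general theory of it, including duality and a dynamic formulation in the manner of Benamou and Brenier [4]. We prove the particular duality that we need.

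The main results are as follows.

(i) We bound the threshold eigenvalue from below by a transport growth rate (Theorem 3.2). The bound is strictly larger than (1.2) unless the two profiles are proportional.

(ii) We prove the converse, by steering the nonlinear system exactly between prescribed profiles (Theorem 4.2). For time-independent rates, the bound is the largest one that is compatible with joining consecutive time intervals (Corollary 4.3).

(iii) We prove (1.3) and describe all regional totals of subcritical outbreaks (Theorem 5.2 and Corollary 5.3).

(iv) For the time-independent, bounded rates of [8], we obtain a two-sided bound whose width, apart from saturation, is $O((t-s)^2)$. We show that this order is exact (Theorems 6.1 and 6.2).

All the inequalities apply to the model of [8]. The rates that prove their sharpness at a fixed $\tau$ depend on time and obey no prescribed bounds. Section 7 discusses these two features.

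Section 2 fixes the setting, and Section 3 introduces the transport growth rate. Sections 4, 5, and 6 treat the converse, weighted counts, and short time intervals, respectively.

## 2. Model, rates, and threshold

Let $\Omega\subset\mathbb R^n$ be a bounded connected domain with $C^2$ boundary. We write $d=d_I$, use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\Omega)$, and denote its nonnegative cone by $L^2_+$. The running time variable is $u$. The model is
$$
\partial_uS-d_S\Delta S=-\beta\frac{SI}{S+I}+\gamma I,\qquad
\partial_uI-d\Delta I=\beta\frac{SI}{S+I}-\gamma I, \tag{2.1}
$$
with homogeneous Neumann conditions. The initial data are bounded, with $S_0\ge s_*>0$ and $0\le I_0\not\equiv0$. The rates $\beta,\gamma$ are positive and continuous on $\overline\Omega\times[0,T]$. We call them *stationary* if they do not depend on time.

The reaction is globally Lipschitz and quasipositive on the nonnegative cone. The usual contraction and comparison arguments, as in [8, Theorem 3.1], give a unique nonnegative weak solution, and
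$$
I(u)\le e^{\|\beta\|_\infty u}\|I_0\|_\infty,\qquad S(u)\ge s_*e^{-\|\beta\|_\infty u}.
$$

### 2.1. The epidemic threshold

For $q\in C(\overline\Omega)$, set
$$
\mathfrak a_q(\varphi)=\int_\Omega\bigl(q\varphi^2-d|\nabla\varphi|^2\bigr),\qquad
\lambda_*(q)=\max_{0\ne\varphi\in H^1(\Omega)}\frac{\mathfrak a_q(\varphi)}{\|\varphi\|^2}. \tag{2.2}
$$
This eigenvalue is simple, its eigenfunction is positive on $\overline\Omega$, and $\lambda_*(\beta-\gamma)$ has the sign of $\mathcal R_0-1$; see [1] and [8, Theorem 2.2]. For time-dependent $q$ we abbreviate $\lambda_*(q(\cdot,u))$ to $\lambda_*(u)$. A continuous potential $q$, or a pair of rates with $\beta-\gamma=q$, is *subcritical* if $\lambda_*(u)\le0$ for all $u$.

### 2.2. The low-prevalence equation

For bounded $q$, let $U_q(t,s)$ be the Neumann propagator of
$$
\partial_ui=d\Delta i+qi. \tag{2.3}
$$
It preserves positivity, and it is a contraction on $L^2$ when $q$ is subcritical. If $|q-q'|\le\eta$ and $f\in L^2_+$, comparison gives
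$$
e^{-\eta(t-s)}U_q(t,s)f\le U_{q'}(t,s)f\le e^{\eta(t-s)}U_q(t,s)f. \tag{2.4}
$$
By (1.1), $I(t)=U_{q-\delta}(t,s)I(s)$, so $I(t)$ is never the zero function. If $I_0=\varepsilon f$ and the other data are fixed, then $\|\delta\|_\infty=O(\varepsilon)$. Hence
$$
\varepsilon^{-1}I(t)\to U_q(t,0)f\quad\text{in }L^2\text{ as }\varepsilon\to0. \tag{2.5}
$$
Every continuous $q$ is the difference of two positive rates.

## 3. The transport growth rate

### 3.1. Definition and transport formula

Let $|x-y|_\Omega$ be the infimum of the lengths of curves in $\Omega$ from $x$ to $y$, extended continuously to $\overline\Omega$. It is comparable with the Euclidean distance. For $\tau>0$ and Lipschitz $\psi$, put
$$
c_\tau(x,y)=\frac{|x-y|_\Omega^2}{4d\tau},\qquad \bar c_\tau=\max c_\tau,\qquad
Q_\tau\psi(y)=\min_{x\in\overline\Omega}\{\psi(x)+c_\tau(x,y)\}. \tag{3.1}
$$
For $f,g\in L^2_+$ with $f\ne0$, define the amplification factor and the *transport growth rate* by
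$$
\mathcal N_\tau(f,g)=\sup_{\psi\ \mathrm{Lipschitz}}\frac{\|e^{Q_\tau\psi}g\|}{\|e^\psi f\|},\qquad
\Lambda^{\rm tr}(s,t)=\frac{\log\mathcal N_{t-s}(I(s),I(t))}{t-s}. \tag{3.2}
$$

A *plan* for $g$ is a nonnegative measure $\pi$ on $\overline\Omega\times\overline\Omega$ with second marginal $g^2\,dy$. Its *demand* $D\pi$ is the first marginal of $e^{2c_\tau}\pi$. The demand is the mass that must be dispatched if only the fraction $e^{-2c_\tau(x,y)}$ survives the journey from $x$ to $y$.

**Proposition 3.1.** *We have*
$$
\mathcal N_\tau(f,g)^2=\min\{M\ge0:\ D\pi\le Mf^2\,dx\text{ for some plan }\pi\text{ for }g\}. \tag{3.3}
$$
*The function $\mathcal N_\tau$ is jointly continuous in $L^2$, and it is monotone, convex, and positively homogeneous in $g$. It satisfies*
$$
\frac{\|g\|}{\|f\|}\le\mathcal N_\tau(f,g)\le e^{\bar c_\tau}\frac{\|g\|}{\|f\|}, \tag{3.4}
$$
*with equality on the left exactly when $g$ is a multiple of $f$. For $g\ne0$ and $h\in L^2_+$,*
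$$
\mathcal N_{\tau+\tau'}(f,h)\le\mathcal N_\tau(f,g)\,\mathcal N_{\tau'}(g,h). \tag{3.5}
$$

*Proof.* If $D\pi\le Mf^2\,dx$, then
$$
\|e^{Q_\tau\psi}g\|^2\le\int e^{2\psi(x)+2c_\tau(x,y)}\,d\pi\le M\|e^\psi f\|^2,
$$
so $\mathcal N_\tau(f,g)^2\le M$.

Suppose that no plan satisfies $D\pi\le Mf^2\,dx$. The demands form a weak-$*$ compact convex set. Its sum with the cone of nonnegative measures is closed and convex, and does not contain $Mf^2\,dx$. Separation gives $a\in C(\overline\Omega)$, necessarily nonnegative, such that
$$
M\int_\Omega af^2<\inf_\pi\int a\,d(D\pi).
$$
The strict inequality survives a small uniform perturbation of $a$, so we may take $a=e^{2\psi}$ with $\psi$ Lipschitz. Choose the plan carried by a Borel selection $y\mapsto x(y)$ of minimizers in (3.1). This gives $M\|e^\psi f\|^2<\|e^{Q_\tau\psi}g\|^2$, so $M<\mathcal N_\tau(f,g)^2$. Formula (3.3) follows.

In (3.2) we may normalize $\min\psi=0$. Replacing $\psi$ by $\min\{\psi,\bar c_\tau\}$ then leaves $Q_\tau\psi$ unchanged and does not increase the denominator. Thus both weights may be taken between $1$ and $e^{\bar c_\tau}$. This proves continuity and the upper bound in (3.4). The lower bound comes from $\psi=0$, and the properties in $g$ are immediate from (3.2).

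If equality holds on the left of (3.4), an optimal plan satisfies $\int e^{2c_\tau}d\pi=\int d\pi$ and is therefore diagonal. Then $g^2\le\mathcal N_\tau(f,g)^2f^2$ with equal integrals, so $g$ is a multiple of $f$. The diagonal plan proves the converse.

Finally, $c_{\tau+\tau'}(x,z)\le c_\tau(x,y)+c_{\tau'}(y,z)$ gives $Q_{\tau+\tau'}\psi\le Q_{\tau'}Q_\tau\psi$, which implies (3.5). ∎

### 3.2. From transport to the persistence threshold

**Theorem 3.2 (Transport bound).** *Every solution of (2.1) satisfies, for $0\le s<t\le T$,*
$$
\Lambda(s,t)\le\Lambda^{\rm tr}(s,t)\le\frac1{t-s}\int_s^t\lambda_*(u)\,du. \tag{3.6}
$$
*The same holds for (2.3) with continuous $q$ and nonzero data in $L^2_+$. For stationary rates, $\Lambda^{\rm tr}(s,t)>0$ implies $\mathcal R_0>1$.*

*Proof.* We follow the integral maximum principle [10]. Let $\psi$ be Lipschitz on $\overline\Omega\times[s,t]$ and put $z=e^\psi I$. Test (1.1) with $e^{2\psi}I$ and use
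$$
\nabla I\cdot\nabla(e^{2\psi}I)=|\nabla z|^2-z^2|\nabla\psi|^2.
$$
For almost every $u$, this gives
$$
\frac12\frac{\mathrm d}{\mathrm du}\|z\|^2=\mathfrak a_{q(u)}(z)+\int_\Omega\bigl(\partial_u\psi+d|\nabla\psi|^2-\delta\bigr)z^2. \tag{3.7}
$$

Given a Lipschitz function $\psi_0$, take $\psi(s)=\psi_0$ and $\psi(u)=Q_{u-s}\psi_0$. A minimizer $x$ in (3.1) satisfies $|x-y|_\Omega\le C(u-s)$, so $\psi$ is Lipschitz up to $u=s$. At a point of differentiability $(y,u)$, the function $\psi_0(x)+c_{u-s}(x,y)$ touches $\psi$ from above. Therefore
$$
\partial_u\psi=-\frac{|x-y|_\Omega^2}{4d(u-s)^2},\qquad|\nabla\psi|\le\frac{|x-y|_\Omega}{2d(u-s)}.
$$
The integral in (3.7) is thus nonpositive, and $\|z(t)\|\le\exp(\int_s^t\lambda_*)\|z(s)\|$. Taking the supremum over $\psi_0$ proves the second inequality in (3.6). The first is (3.4). For (2.3), set $\delta=0$. ∎

**Remark 3.3.** Let $\Omega$ be convex, and let $f$ and $g=e^{r\tau}f(\cdot-\tau v)$ both be supported in $\Omega$. The translation plan in (3.3) and the weight $\psi=v\cdot x/(2d)$ in (3.2) give matching bounds:
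$$
\tau^{-1}\log\mathcal N_\tau(f,g)=r+\frac{|v|^2}{4d}.
$$
A decaying profile therefore certifies persistence if it moves fast enough. For $r=0$ and stationary rates, (3.6) becomes the Fisher–KPP speed limit $|v|\le2\sqrt{d\lambda_*}$, valid over any finite interval.

**Remark 3.4.** Pointwise relative errors of size $\eta<1$ in the two profiles change $\mathcal N_\tau$ by a factor of at most $(1+\eta)/(1-\eta)$. Since $\mathcal N_\tau$ is nonincreasing in $d$, an upper bound for the diffusivity may be used in (3.6).

For stationary rates, one may also replace $I(s)$ and $I(t)$ by their integrals over $[s,s+h]$ and $[t,t+h]$. Indeed, it suffices to integrate $I(t+r)\le U_q(t,s)I(s+r)$ in $r$ and use monotonicity. When the reporting coefficient is known, this covers spatially resolved versions of the interval reports proposed in [8, Section 7].

## 4. Profiles reachable below the threshold

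### 4.1. A converse to the transport bound

The key observation is that subcriticality is a family of linear inequalities for the square of the solution. For a function $\rho$ on $\overline\Omega\times[0,\tau]$ and $h\in H^1(\Omega)$, write
$$
\mathfrak b_\rho(u;h)=\int_\Omega\Bigl(\tfrac12\partial_u\rho\,h^2-d\rho|\nabla h|^2\Bigr).
$$

**Lemma 4.1.** *Let $\rho\in C^2(\overline\Omega\times[0,\tau])$ be strictly positive with $\partial_\nu\rho=0$. Set $i=\sqrt\rho$ and $q=(\partial_ui-d\Delta i)/i$. Then $q$ is subcritical if and only if $\mathfrak b_\rho(u;h)\le0$ for all $u$ and $h$.*

*Proof.* Integration by parts gives
$$
-\int_\Omega i\,\Delta i\,h^2=\int_\Omega\bigl(|\nabla(ih)|^2-i^2|\nabla h|^2\bigr).
$$
Hence $\mathfrak a_{q(u)}(ih)=\mathfrak b_\rho(u;h)$. Multiplication by $i(u)$ is a bijection of $H^1(\Omega)$. ∎

Let $\mathcal P$ be the set of strictly positive functions in $C^2(\overline\Omega)$ with zero normal derivative. It is dense in $L^2_+$. Define
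$$
\mathcal K_\tau(f)=\{g\in L^2_+:\ \mathcal N_\tau(f,g)\le1\}.
$$

**Theorem 4.2 (Reachable profiles).** *Let $\tau>0$.*

*(a) Let $f,g\in\mathcal P$ and $\ell>\tau^{-1}\log\mathcal N_\tau(f,g)$. There is a continuous $q$ such that $U_q(\tau,0)f=g$ and $\lambda_*(u)\le\ell$ on $[0,\tau]$.*

*(b) Under the same hypotheses, let $d_S>0$ and let $S_0\in C(\overline\Omega)$ be strictly positive. For every sufficiently small $\varepsilon$, there are rates with $\lambda_*(u)\le\ell$ on $[0,\tau]$ for which the solution of (2.1) starting from $(S_0,\varepsilon f)$ satisfies $I(\tau)=\varepsilon g$.*

*(c) For every nonzero $f\in L^2_+$, the $L^2$ closure of $\{U_q(\tau,0)f:\ q\text{ subcritical}\}$ is $\mathcal K_\tau(f)$.*

*Proof.* For (a), replacing $g$ by $e^{-\ell\tau}g$ and $q$ by $q-\ell$ reduces the claim to $\ell=0$. By (3.3), there is a plan $\pi$ for $g$ with $D\pi=F\,dx$, where $F\le Mf^2$ and $M<1$. Choose $\kappa,b>0$ and $\theta\in(0,\tau/2)$ so that
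$$
e^{2\kappa}F+2b\le f^2,\qquad b\le g^2,\qquad c_{\tau-2\theta}<c_\tau+\kappa. \tag{4.1}
$$

*Step 1. Moving packets.* Call a smooth curve $X:[0,\tau]\to\Omega$ a route from $x$ to $y$ if $X=x$ on $[0,\theta]$, $X=y$ on $[\tau-\theta,\tau]$, and
$$
\frac1{4d}\int_0^\tau|\dot X|^2<c_\tau(x,y)+\kappa.
$$
By (4.1), every pair of points of $\Omega$ has a route. Small perturbations of it are routes for all nearby pairs.

Let $\Omega_k=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge1/k\}$. By compactness, there is $r=r_k\in(0,1/k)$ such that any two points of $\Omega_k$ have a route staying at distance greater than $r$ from $\partial\Omega$. Let $C_j$ be the half-open cubes of a grid of side $r$ that are contained in $\Omega_k$, and let $x_j$ be their centres. Choose such a route $X_{jl}$ from $x_j$ to $x_l$, and put $\pi_{jl}=\pi(C_j\times C_l)$.

Fix a smooth probability density $\chi$ supported in the unit ball, and let $\chi_r=r^{-n}\chi(\cdot/r)$. Define
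$$
\rho^k(x,u)=\sum_{j,l}\pi_{jl}\exp\Bigl(\frac1{2d}\int_u^\tau|\dot X_{jl}|^2\Bigr)\chi_r\bigl(x-X_{jl}(u)\bigr).
$$
Each summand $P$ is smooth, vanishes near $\partial\Omega$, and solves
$$
\partial_uP+\dot X\cdot\nabla P=-\frac{|\dot X|^2}{2d}P
$$
for its route $X$. Integration by parts gives
$$
\mathfrak b_P(u;h)=-d\int_\Omega P\,\Bigl|\nabla h-\frac{h\dot X}{2d}\Bigr|^2\le0.
$$
By linearity, $\mathfrak b_{\rho^k}\le0$.

*Step 2. The endpoints.* The function $\rho^k$ is constant in time on $[0,\theta]$ and on $[\tau-\theta,\tau]$. We have $\rho^k(0)\le e^{2\kappa}F_k$ and $\rho^k(\tau)=G_k$, where
$$
F_k=\sum_{j,l}\pi_{jl}\,e^{2c_\tau(x_j,x_l)}\chi_r(\cdot-x_j),\qquad G_k=\sum_{j,l}\pi_{jl}\,\chi_r(\cdot-x_l).
$$
Both marginals of $\pi$ have bounded densities, so the row and column sums of $(\pi_{jl})$ are $O(r^n)$. Each point is within distance $r$ of a bounded number of centres. Thus $F_k$ and $G_k$ are bounded in $L^\infty$.

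The part of $\Omega$ outside the cubes has measure tending to zero, so the omitted $\pi$-mass also tends to zero. By uniform continuity, $F_k\to F$ and $G_k\to g^2$ against continuous functions, and hence weak-$*$ in $L^\infty$. By Rellich's theorem, $\{h^2:\|h\|_{H^1}\le1\}$ is precompact in $L^1$. There are therefore $\eta_k\to0$ such that, for all $h\in H^1(\Omega)$,
$$
e^{2\kappa}\Bigl|\int_\Omega(F_k-F)h^2\Bigr|+\Bigl|\int_\Omega(G_k-g^2)h^2\Bigr|\le\eta_k\bigl(\|h\|^2+\|\nabla h\|^2\bigr). \tag{4.2}
$$

*Step 3. Exact matching.* Let $\zeta_0$ be smooth and nonincreasing, with $\zeta_0(0)=1$ and $\zeta_0=0$ on $[\theta,\tau]$. Put $\zeta_1(u)=\zeta_0(\tau-u)$ and
$$
\rho=\zeta_0f^2+\zeta_1g^2+(1-\zeta_0-\zeta_1)(\rho^k+b).
$$
Then $\rho\ge b$, $\partial_\nu\rho=0$, $\rho(0)=f^2$, and $\rho(\tau)=g^2$. On $[\theta,\tau-\theta]$ we have $\rho=\rho^k+b$, so $\mathfrak b_\rho\le0$ there. By (4.1),
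$$
\begin{aligned}
\partial_u\rho&\le|\zeta_0'|\bigl(e^{2\kappa}(F_k-F)-b\bigr)&&\text{on }[0,\theta],\\
\partial_u\rho&=|\zeta_1'|\,(g^2-G_k-b)&&\text{on }[\tau-\theta,\tau].
\end{aligned}
$$
On either interval, with $\zeta$ the relevant cutoff, (4.2) gives
$$
\mathfrak b_\rho(u;h)\le\tfrac12|\zeta'|(\eta_k-b)\|h\|^2+\bigl(\tfrac12|\zeta'|\eta_k-d\,b\bigr)\|\nabla h\|^2.
$$
Both coefficients are nonpositive for large $k$. Lemma 4.1 now proves (a).

For (b), apply (a) with an admissible $\ell'<\ell$, obtaining $q$ and $i$. Put
$$
I=\varepsilon i,\qquad S(u)=e^{ud_S\Delta}S_0-\varepsilon\int_0^ue^{(u-r)d_S\Delta}(qi)(r)\,dr.
$$
For small $\varepsilon$, we have $S\ge\frac12\min S_0$. Define
$$
\gamma=1+\|q\|_\infty,\qquad\beta=(\gamma+q)\frac{S+I}{S}.
$$
These rates are positive and continuous, and $\beta SI/(S+I)-\gamma I=qI$. Thus $(S,I)$ solves (2.1). Since $\beta-\gamma=q+O(\varepsilon)$ uniformly, its principal eigenvalue is at most $\ell$ for small $\varepsilon$.

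For (c), Theorem 3.2 and continuity of $\mathcal N_\tau$ give one inclusion. Given $g\in\mathcal K_\tau(f)$, choose $f_k\to f$ and $g_k\to g$ with $f_k,g_k\in\mathcal P$. After multiplying $g_k$ by factors tending to one, we have $\mathcal N_\tau(f_k,g_k)<1$. Part (a) gives subcritical $q_k$ with $U_{q_k}(\tau,0)f_k=g_k$. By contractivity,
$$
\|U_{q_k}(\tau,0)f-g_k\|\le\|f-f_k\|\to0.\qquad∎
$$

### 4.2. Consequences for stationary rates

Theorem 4.2 also limits certificates that are required to work only for stationary rates. Write $L_q=d\Delta+q$ with Neumann conditions.

**Corollary 4.3.** *(a) Let $\mathcal C_\tau(f,g)\ge0$ be defined for $\tau>0$ and nonzero $f,g\in L^2_+$. Suppose that it is lower semicontinuous in $g$, satisfies (3.5), and obeys*
$$
\mathcal C_\tau(f,e^{\tau L_q}f)\le e^{\tau\lambda_*(q)}\qquad\text{for all }q\in C(\overline\Omega).
$$
*Then $\mathcal C_\tau\le\mathcal N_\tau$.*

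*(b) A continuous functional $\Phi$ on $L^2_+$ that is nonincreasing along every stationary subcritical solution of (2.3) is a nondecreasing function of the $L^2$ norm.*

*Proof.* Put $\ell=\tau^{-1}\log\mathcal N_\tau(f,g)$. By Theorem 4.2(c), applied to $e^{-\ell\tau}g$, we have $g=\lim U_{q_k}(\tau,0)f$ with $\lambda_*(q_k(u))\le\ell$. By (2.4), we may freeze $q_k$ on the intervals of a sufficiently fine partition. Applying the hypotheses on each interval gives
$$
\mathcal C_\tau(f,U_{q_k}(\tau,0)f)\le e^{\ell\tau}.
$$
Lower semicontinuity proves (a).

If $\|g\|<\|f\|$, then (3.4) gives $g\in\mathcal K_\tau(f)$ for large $\tau$. The same approximation yields $\Phi(g)\le\Phi(f)$. By continuity this holds whenever $\|g\|\le\|f\|$, which proves (b). ∎

Part (b) explains why the $L^2$ norm appears in (1.2), and why an improvement must compare the two profiles jointly.

## 5. Weighted counts and regional totals

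### 5.1. The largest subcritical count

For finite nonnegative measures, set $\mathrm{KL}(\sigma\mu\,|\,\mu)=\int(\sigma\log\sigma-\sigma+1)\,d\mu$, with the value $+\infty$ in the absence of absolute continuity. The Gaussian Hellinger–Kantorovich distance [15] for the ground metric $|x-y|_\Omega/\sqrt{2d\tau}$ is given by
$$
\mathsf{GHK}_\tau^2(\mu_1,\mu_2)=\inf_m\Bigl\{\mathrm{KL}(m_1|\mu_1)+\mathrm{KL}(m_2|\mu_2)+2\int c_\tau\,dm\Bigr\}.
$$
Here $m$ ranges over finite nonnegative measures on $\overline\Omega\times\overline\Omega$, with marginals $m_1,m_2$. For $f,w\in L^2_+$ with $f\ne0$, let $\mathcal A_\tau(f,w)$ denote the right-hand side of (1.3). Writing $m_1=\sigma_1f^2dx$ and $m_2=\sigma_2w^2dy$, we obtain
$$
\mathcal A_\tau(f,w)=\sup_m\int\Bigl(1-c_\tau(x,y)-\tfrac12\log\sigma_1(x)-\tfrac12\log\sigma_2(y)\Bigr)dm, \tag{5.1}
$$
where the supremum is over measures for which both entropies are finite.

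**Lemma 5.1.** *We have $\displaystyle\sup_{g\in\mathcal K_\tau(f)}\langle g,w\rangle=\mathcal A_\tau(f,w)$.*

*Proof.* Given $m$ in (5.1), put $\pi=e^{-2c_\tau}\sigma_1(x)^{-1}m$. Its demand is at most $f^2dx$. Its second marginal is $g^2dy$, where
$$
g^2=\xi\sigma_2w^2,\qquad\xi(y)=\int e^{-2c_\tau(x,y)}\sigma_1(x)^{-1}\,m(dx\,|\,y).
$$
Thus $g\in\mathcal K_\tau(f)$ by (3.3). Jensen's inequality gives
$$
\langle g,w\rangle=\int\sqrt{\xi/\sigma_2}\,dm_2\ge\int e^{-c_\tau}(\sigma_1\sigma_2)^{-1/2}\,dm.
$$
Since $e^{-r}\ge1-r$, the last integral is at least the one in (5.1).

Conversely, let $g\in\mathcal K_\tau(f)$ and choose a plan with $D\pi\le f^2dx$. Put $m=(w/g)(y)\,\pi$. This measure has mass $\langle g,w\rangle$, and $\sigma_2=g/w$ holds $m$-almost everywhere. Its first marginal is absolutely continuous with respect to $f^2dx$. Moreover,
$$
\int\sigma_1\sigma_2e^{2c_\tau}\,dm\le\int\sigma_1\,d(D\pi)\le\int_\Omega\sigma_1f^2=\int dm. \tag{5.2}
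$$
The function $\log\sigma_2$ is $m$-integrable because $gw|\log(g/w)|\le g^2+w^2$. By (5.2) and $\log r\le r-1$, the first entropy is also finite, and
$$
\int(\log\sigma_1+\log\sigma_2+2c_\tau)\,dm\le0.
$$
Hence the integral in (5.1) is at least $\langle g,w\rangle$. ∎

**Theorem 5.2 (Sharp bound for counts).** *Every solution of (2.1) satisfies, for $w\in L^2_+$ and $s<t$,*
$$
\langle I(t),w\rangle\le\exp\Bigl(\int_s^t\lambda_*(u)\,du\Bigr)\,\mathcal A_{t-s}(I(s),w). \tag{5.3}
$$
*Identity (1.3) holds for all $f,w\in L^2_+$ with $f\ne0$. If $f$ is bounded and $I_0=\varepsilon f$, then $\mathcal A_\tau(f,w)$ is also the supremum of $\varepsilon^{-1}\langle I(\tau),w\rangle$ over $\varepsilon>0$ and subcritical rates.*

*Proof.* By Theorem 3.2, $\exp(-\int_s^t\lambda_*)I(t)$ belongs to $\mathcal K_{t-s}(I(s))$. Lemma 5.1 gives (5.3), and together with Theorem 4.2(c) it gives (1.3). The last assertion follows from (1.3), (2.5), and the comparison $I(\tau)\le\varepsilon U_q(\tau,0)f$. ∎

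For example, suppose that $f$ vanishes outside a closed set $A\subset\overline\Omega$. Let $c^-(y)$ and $c^+(y)$ be the minimum and maximum of $c_\tau(\cdot,y)$ on $A$. Every feasible plan in (3.3) is carried by $A\times\overline\Omega$, and the product plan is available. Therefore
$$
\|e^{c^-}g\|\le\mathcal N_\tau(f,g)\|f\|\le\|e^{c^+}g\|,
$$
and Lemma 5.1 gives
$$
\|f\|\,\|e^{-c^+}w\|\le\mathcal A_\tau(f,w)\le\|f\|\,\|e^{-c^-}w\|.
$$
The upper estimate contains the Davies–Gaffney inequality. As $A$ shrinks to a point $x_0$, the ratio $\mathcal A_\tau(f,w)/\|f\|$ tends to $\|e^{-c_\tau(x_0,\cdot)}w\|$. For a concentrated seed far from the boundary, the supremum of the subcritical total count is thus asymptotic to $(2\pi d\tau)^{n/4}\|f\|$.

### 5.2. Regional totals and posterior probabilities

Let $B_1,\dots,B_J\subset\Omega$ be disjoint measurable regions, and set $\mathcal Og=(\int_{B_j}g)_{j\le J}$. Fix a bounded nonzero $f\ge0$ and take $I_0=\varepsilon f$.

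**Corollary 5.3.** *The closure of the set of vectors $\varepsilon^{-1}\mathcal OI(\tau)$, over $\varepsilon>0$ and subcritical rates, is*
$$
K=\Bigl\{v\in[0,\infty)^J:\ a\cdot v\le\mathcal A_\tau\Bigl(f,\sum_ja_j\mathbf 1_{B_j}\Bigr)\text{ for all }a\in[0,\infty)^J\Bigr\}.
$$
*Suppose that $y=\varepsilon^{-1}\mathcal OI(\tau)+\eta$, with $\eta\sim N(0,\Gamma)$ and $\Gamma$ positive definite. For any prior on the rates, the posterior satisfies*
$$
\mu^y(\text{subcritical})\le\frac1{Z(y)}\exp\Bigl(-\tfrac12\min_{v\in K}|\Gamma^{-1/2}(y-v)|^2\Bigr),
$$
*where $Z(y)$ is the prior mean of $\exp(-\frac12|\Gamma^{-1/2}(y-\varepsilon^{-1}\mathcal OI(\tau))|^2)$.*

*Proof.* The set $\mathcal K_\tau(f)$ is bounded, closed, and convex, so $\mathcal O\mathcal K_\tau(f)$ is compact and convex. By Theorems 3.2 and 4.2(c) and (2.5), it is the closure in question.

With each $v$, this set contains every $v'$ satisfying $0\le v'\le v$, since $g$ may be reduced separately on each region. Its support function therefore takes the same value at a vector and at its positive part. Thus nonnegative directions suffice to separate it from any other point of $[0,\infty)^J$, and Lemma 5.1 identifies it with $K$. The posterior bound follows from Bayes' formula by bounding the likelihood on the subcritical event. ∎

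## 6. Short-window asymptotics for stationary rates

In this section the rates are stationary and $\partial\Omega$ is of class $C^{2+\alpha}$, with $0<\alpha<1$. We assume $\beta\le\overline\beta$, $\gamma\le\overline\gamma$, and $0<\underline d\le d\le\overline d$. Write $L=L_q$, and let $\phi>0$ be its principal eigenfunction with $\|\phi\|=1$.

### 6.1. A uniform two-sided bound

**Theorem 6.1.** *Fix $s_0>0$. There are $C,\tau_0>0$, depending only on $\Omega$, $\alpha$, $s_0$, and the coefficient bounds, with the following property. Let $s\ge s_0$ and $0<t-s\le\tau_0$, and let $p$ be the essential supremum of $I/(S+I)$ on $\Omega\times(s-s_0,t)$. Then*
$$
0\le\lambda_*-\Lambda^{\rm tr}(s,t)\le\overline\beta\,p+C\,(t-s+p)^2. \tag{6.1}
$$

The constants do not depend on the initial data. In particular, $\mathcal R_0<1$ whenever $\Lambda^{\rm tr}(s,t)+\overline\beta p+C(t-s+p)^2<0$.

*Proof.* The first inequality is Theorem 3.2. Put $\tau=t-s\le\tau_0\le1$ and translate time so that $s=s_0$. We regard (1.1) as a linear equation with $0\le\delta\le\overline\beta p$. Multiplying $I$ by a constant, we may then assume $\int I(0)=1$. Let $i(u)=e^{uL}I(0)$.

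*Step 1. Regularity relative to the ground state.* For times in compact subsets of $(0,\infty)$, the Neumann heat kernel lies between two positive constants; see [8, Appendix A]. By (2.4), the functions $I$, $i$, and $\phi$ therefore lie between $C^{-1}$ and $C$ for $u\in[s_0/4,t]$.

For $k\le2$ and $u\in[s,t]$, write
$$
\partial_u^ki(u)=e^{(u-s_0/2)L}\,L^ke^{s_0L/4}\,i(s_0/4).
$$
The spectral theorem and the kernel bound show that these functions are bounded in $L^\infty$. Thus $\phi$, $i$, and $\partial_ui$ have bounded Neumann Laplacians. The $W^{2,r}$ estimates for large $r$ bound them in $C^{1+\alpha}(\overline\Omega)$ [16, Chapter 3].

The quotient $v=i/\phi$ satisfies
$$
d\Delta v=\partial_uv-\lambda_*v-2d\,\nabla\log\phi\cdot\nabla v,\qquad\partial_\nu v=0. \tag{6.2}
$$
The right-hand side is bounded in $C^\alpha$. By Schauder estimates, $\omega=\log(\phi/i)$ satisfies
$$
\|\omega(u)\|_{C^{2+\alpha}}+\|\partial_u\omega(u)\|_{C^{1+\alpha}}\le C,\qquad s\le u\le t. \tag{6.3}
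$$

*Step 2. Saturation.* Comparison gives $0\le i-I\le Cp$ on $[s_0/2,t]$. On this interval, $i-I$ solves the heat equation with source $q(i-I)+\delta I=O(p)$. Apply variation of constants from time $s_0/2$, with the estimate
$$
\|\nabla e^{ud\Delta}h\|_\infty\le Cu^{-1/2}\|h\|_\infty
$$
from [16, Chapter 3]. We obtain $\|\nabla(i-I)\|_\infty\le Cp$ on $[s,t]$, and hence
$$
|\nabla\log(I/i)|\le Cp. \tag{6.4}
$$

*Step 3. Choice of weight.* Let $u_0=(s+t)/2$. Extend $\omega(u_0)$ to a function $\Psi$ with $\|\Psi\|_{C^{2+\alpha}(\mathbb R^n)}\le C$. For small $\tau_0$ and $u\in[s,t]$, the maps
$$
Y_u(x)=x+2d(u-u_0)\nabla\Psi(x)
$$
are diffeomorphisms of $\mathbb R^n$. The method of characteristics gives a classical solution of $\partial_u\psi+d|\nabla\psi|^2=0$ with $\psi(u_0)=\Psi$ and $\nabla\psi(Y_u(x),u)=\nabla\Psi(x)$. Consequently,
$$
\nabla\psi(u)=\nabla\Psi-d(u-u_0)\nabla|\nabla\Psi|^2+O(\tau^{1+\alpha}). \tag{6.5}
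$$

Along any curve $X$, the derivative of $\psi(X(u),u)$ is at most $|\dot X|^2/(4d)$. Thus $\psi(t)\le Q_\tau\psi(s)$ on $\overline\Omega$. With $z=e^\psi I$, it follows that $\mathcal N_\tau(I(s),I(t))\ge\|z(t)\|/\|z(s)\|$.

We insert the ground-state identity
$$
\mathfrak a_q(z)=\lambda_*\|z\|^2-d\int_\Omega z^2|\nabla\log(z/\phi)|^2
$$
into (3.7) and integrate. This gives
$$
\lambda_*-\Lambda^{\rm tr}(s,t)\le\frac1\tau\int_s^t\!\int_\Omega\Bigl(\delta+d\bigl|\nabla\bigl(\psi-\omega+\log(I/i)\bigr)\bigr|^2\Bigr)\frac{z^2}{\|z\|^2}\,dx\,du. \tag{6.6}
$$
By (6.3) and (6.5), $|\nabla(\psi-\omega)|\le C\tau$. Together with (6.4), this proves (6.1). ∎

### 6.2. The leading error

**Theorem 6.2.** *Let $i(u)=e^{uL}i_0$ with $0\ne i_0\in L^2_+$, and form $\Lambda^{\rm tr}$ from $i$. Set $\omega=\log(\phi/i)$ and $H=d\,\phi^{-2}\operatorname{div}(\phi^2\nabla\omega)$. For every $s>0$,*
$$
\lim_{\tau\downarrow0}\frac{\lambda_*-\Lambda^{\rm tr}(s,s+\tau)}{\tau^2}=\frac d{12}\int_\Omega\phi^2|\nabla H(s)|^2. \tag{6.7}
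$$
*The limit is positive unless $i_0$ is a multiple of $\phi$.*

*Proof.* Subtracting a constant from $q$, we may assume $\lambda_*=0$. Put $t=s+\tau$ and denote the right-hand side of (6.7) by $R$. Equation (6.2) becomes
$$
\partial_u\omega+d|\nabla\omega|^2=H. \tag{6.8}
$$
By (6.3) and interpolation, $\nabla\omega$ is $C^1$ in space and time. In particular, $\nabla H$ is continuous.

For the upper bound, use (6.6) with $I=i$ and $\delta=0$. By (6.5) and (6.8),
$$
\nabla(\psi-\omega)(u)=-(u-u_0)\nabla H(s)+o(\tau)
$$
uniformly. Also $z=\phi e^{\psi-\omega}\to\phi$ uniformly. The mean of $(u-u_0)^2$ over $[s,t]$ is $\tau^2/12$, so the upper limit in (6.7) is at most $R$.

For the lower bound, choose a Lipschitz function $\psi_0$, depending on $\tau$, such that $z(u)=e^{Q_{u-s}\psi_0}i(u)$ satisfies
$$
\|z(s)\|=1,\qquad\log\|z(t)\|\ge\tau\Lambda^{\rm tr}(s,t)-\tau^4\ge-C\tau^3. \tag{6.9}
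$$
The field $V=2d\nabla\omega$ is tangent to $\partial\Omega$. Its flow $X_u$, with $X_s=\mathrm{id}$, consists of $C^1$ diffeomorphisms of $\overline\Omega$. From $i^2=\phi^2e^{-2\omega}$ and (6.8), we obtain
$$
\partial_u(i^2)+\operatorname{div}(i^2V)=-\frac{|V|^2}{2d}i^2,\qquad\ddot X_s=2d\,\nabla H(s).
$$
Integrate the first identity along the flow and use $Q_{u-s}\psi_0(X_u(x))\le\psi_0(x)+c_{u-s}(x,X_u(x))$. This yields
$$
\widetilde z(u):=z(X_u,u)\sqrt{\det DX_u}\le z(s)\,e^{-E_u}, \tag{6.10}
$$
where
$$
E_u(x)=\frac1{4d}\int_s^u|\dot X_r(x)|^2\,dr-c_{u-s}(x,X_u(x))\ge0.
$$
A change of variables gives $\|\widetilde z(u)\|=\|z(u)\|$.

We claim that $z(s)\to\phi$ in $L^2$. By (3.7), the derivative of $\log\|z\|$ is at most $\mathfrak a_q(z)/\|z\|^2\le0$. By (6.9), there is $u_\tau\in(s,t)$ at which this quotient is $O(\tau^2)$, and $\|z(u_\tau)\|\to1$. The top eigenvalue is simple and isolated, and $z\ge0$, so $z(u_\tau)\to\phi$. Since $X_{u_\tau}\to\mathrm{id}$ in $C^1$, also $\widetilde z(u_\tau)\to\phi$. Finally, $0\le\widetilde z(u_\tau)\le z(s)$ gives
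$$
\|z(s)-\widetilde z(u_\tau)\|^2\le1-\|\widetilde z(u_\tau)\|^2\to0.
$$
This proves the claim.

For fixed $x\in\Omega$ and small $\tau$, the intrinsic distance from $x$ to $X_t(x)$ is Euclidean. Therefore
$$
E_t(x)=\frac1{4d}\int_s^t\Bigl|\dot X_u-\frac{X_t-x}\tau\Bigr|^2du=\frac{d\tau^3}{12}|\nabla H(x,s)|^2+o(\tau^3).
$$
By (6.9) and (6.10),
$$
-\tau\Lambda^{\rm tr}(s,t)+\tau^4\ge\tfrac12\bigl(1-\|z(t)\|^2\bigr)\ge\tfrac12\int_\Omega z(s)^2\bigl(1-e^{-2E_t}\bigr).
$$
Divide by $\tau^3$ and apply Fatou's lemma along subsequences on which $z(s)\to\phi$ almost everywhere. The lower limit in (6.7) is at least $R$.

If $R=0$, then $H(s)$ is constant. The Neumann condition gives $\int\phi^2H(s)=0$, so $H(s)=0$. Testing with $\phi^2\omega(s)$ shows that $\omega(s)$ is constant. Hence $i(s)$, and therefore $i_0$, is a multiple of $\phi$. ∎

## 7. Discussion and an illustration

For stationary rates at low prevalence, the two growth rates behave differently as the interval shrinks. The $L^2$ rate tends to the Rayleigh quotient of the current profile, which is strictly below $\lambda_*$ unless that profile is the principal mode. The transport rate tends to $\lambda_*$ itself. It detects persistence without waiting for the higher spatial modes to decay.

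Consider the example of [8, Section 7]:
$$
\Omega=(0,1),\quad d=0.02,\quad q=-0.022+0.12\cos\pi x,\quad i_0=1+0.15\cos\pi x.
$$
For $\varphi=1+a\cos\pi x$, direct integration gives
$$
\frac{\mathfrak a_q(\varphi)}{\|\varphi\|^2}=-0.022+\frac{0.12a-0.01\pi^2a^2}{1+a^2/2}.
$$
The choice $a=1/2$ shows that $\lambda_*>0.009$. The choice $a=0.15$ shows that the initial $L^2$ growth rate is about $-0.0064$. The total count initially changes at the relative rate $-0.013$. Both summaries therefore decline at small positive times $s$. At each such time, Theorem 6.2 shows that $\Lambda^{\rm tr}(s,s+\tau)>0$ for all sufficiently small $\tau$.

The rates in Theorem 4.2 may be large, and we do not determine the reachable set under prescribed bounds on them. Such bounds become irrelevant when dispersal is slow and the interval is long. Replacing $(d,\tau,q(x,u))$ by $(d/k,k\tau,q(x,u/k)/k)$ preserves the cost, subcriticality, and the final profile in (2.3). At fixed $d\tau$, the construction then needs only slow variations of size $O(1/k)$ around equal constant rates.

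Stationarity does carry further information over long intervals at fixed $d$. A stationary subcritical propagator has spectrum in $[0,1]$, so
$$
\langle e^{\tau L}f,w\rangle\le\tfrac12\bigl(\langle f,w\rangle+\|f\|\|w\|\bigr).
$$
By contrast, (3.4) and Lemma 5.1 give $\mathcal A_\tau(f,w)\to\|f\|\|w\|$ as $\tau\to\infty$. A count between these two levels shows that the outbreak is supercritical or that the rates have changed. A count above $\mathcal A_\tau(f,w)$ shows that the reproduction number exceeded one at some time, however the rates varied.

**Concluding remarks.** The persistence certificates require only the observations, the earlier profile, and an upper bound for $d_I$. For a fixed value of $M$, the constraints in (3.3) are linear, so spatial discretization leads to a linear program. The extinction criterion in Theorem 6.1 also requires the constant $C$, which we have not evaluated. An explicit value for it, and the reachable set under fixed bounds on the rates, remain open.

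## References

[1] L. J. S. Allen, B. M. Bolker, Y. Lou, and A. L. Nevai, *Asymptotic profiles of the steady states for an SIS epidemic reaction–diffusion model*, Discrete Contin. Dyn. Syst., 21 (2008), pp. 1–20.

[2] D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc., 73 (1967), pp. 890–896.

[3] F. Bauer, B. Hua, and S.-T. Yau, *Sharp Davies–Gaffney–Grigor'yan lemma on graphs*, Math. Ann., 368 (2017), pp. 1429–1437.

[4] J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math., 84 (2000), pp. 375–393.

[5] T. Coulhon and A. Sikora, *Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem*, Proc. Lond. Math. Soc., 96 (2008), pp. 507–544.

[6] E. B. Davies, *Heat kernel bounds, conservation of probability and the Feller property*, J. Anal. Math., 58 (1992), pp. 99–119.

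[7] A. Duca, E. Pozzoli, and C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521, 2024.

[8] D.-L. Duong, *Bayesian inverse problems and epidemic-threshold uncertainty for a heterogeneous SIS reaction–diffusion model*, arXiv:2611.14468, 2026.

[9] M. P. Gaffney, *The conservation property of the heat equation on Riemannian manifolds*, Comm. Pure Appl. Math., 12 (1959), pp. 1–11.

[10] A. Grigor'yan, *Integral maximum principle and its applications*, Proc. Roy. Soc. Edinburgh Sect. A, 124 (1994), pp. 353–362.

[11] P. Holst and H. Vogt, *Sharp Gaussian upper bounds for Schrödinger semigroups on the half-line*, arXiv:2209.12211, 2022.

[12] A. Y. Khapalov, *Controllability of Partial Differential Equations Governed by Multiplicative Controls*, Lecture Notes in Math. 1995, Springer, Berlin, 2010.

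[13] G. Kováčová, G. Menz, and N. Patel, *Non-conservative optimal transport*, arXiv:2510.03332, 2025.

[14] M. Lemm, I. M. Sigal, and J. Zhang, *Diffusion bounds for non-autonomous degenerate parabolic equations*, arXiv:2603.19540, 2026.

[15] M. Liero, A. Mielke, and G. Savaré, *Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures*, Invent. Math., 211 (2018), pp. 969–1117.

[16] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, Basel, 1995.

[17] P. A. Samuelson, *The transfer problem and transport costs, II: Analysis of effects of trade impediments*, Econ. J., 64 (1954), pp. 264–289.
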